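# Why Language Model Features Are Linear: A Staircase Law for the Softmax Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear classifiers on the last-layer features of a language model solve many downstream tasks, although cross-entropy only rewards good predictions. This paper asks two questions. (1) Does small cross-entropy force the features to represent a context linearly? (2) If so, how small must it be? We answer both for log-linear languages with $k$ latent dimensions and a polynomially large vocabulary, in which a context carries $I=\Theta(\log k)$ nats about the next word.

For (1), loss alone does not suffice: a model of unrestricted embedding dimension can have excess loss $e^{-\Omega(I)}$ and hide half of the latent attributes from linear classifiers. The softmax bottleneck changes this. For (2), among all softmax models with embedding dimension $k^\alpha$ and excess loss $\epsilon\ge I^{-O(1)}$, the worst linear decoding error has order
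$$\min\Big\{1,\sqrt{\epsilon\, I^{\lfloor\alpha\rfloor-2}}\Big\}.$$
This holds for every $\alpha\ge3$, and for $1\le\alpha<3$ when $\epsilon\le 1/I$. The upper bound assumes nothing about the learned embeddings, their norms or the training algorithm.

## 1 Introduction

A softmax language model maps a context $s$ to features $f(s)\in\mathbb R^d$, and these features are what a linear probe sees. Saunshi, Malladi and Arora (2021) asked why cross-entropy training should make them useful. They proved that a model with excess loss $\epsilon$ solves *natural tasks* with additional error $O(\sqrt\epsilon)$. Their theorems concern the predicted probabilities and a linear projection of them. To reach $f$ itself, they assume that the log partition function of the learned model is quadratic. With a finite vocabulary this holds exactly only if all word embeddings coincide, because the gradient of that function is bounded. They leave a full explanation of $f$ as an open problem.

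The difficulty is that linear functions of $f$ are linear in *log* probabilities, while cross-entropy barely sees the log probabilities of unlikely words. Later work showed that this is a real obstruction: models can be arbitrarily close in KL divergence while their features are far from linearly related (Nielsen et al., 2025).

We show that in high-dimensional log-linear languages the low rank of the logits removes the obstruction, and we determine to what extent. A narrow model cannot treat the unlikely words of each context separately. If its width $d$ is well below $k^{m+1}$, its behavior on unlikely words is tied to its behavior on likely words as rigidly as a polynomial of degree $m$ would be. Consequently, the tolerable excess loss is polynomially rather than exponentially small in $I$, and it drops by one factor of $I$ whenever $d$ passes an integer power of $k$.

Section 2 sets up the model and the language. Section 3 relates linear decoding to classification and shows that small loss alone is insufficient. Section 4 presents the main results: a guarantee for every model of a given width (Theorem 4.1) and a matching construction (Theorem 4.2). Section 5 treats languages that are log-linear only on part of the data, and gives a bound on logit distance.

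### 1.1 Related work

**Language models for downstream tasks:** Wei, Xie and Ma (2021) analyze head and prompt tuning for hidden Markov models. Wu, Lee and Ge (2023) study log-linear models. They show that low pretraining loss need not transfer, and recover transfer under an "anchor vector" hypothesis on the representation. Wang (2026) bounds the risk of linear probes under compatibility conditions. We place assumptions on the language only.

**Identifiability:** Softmax models that define exactly the same distribution have linearly related features under a diversity condition (Roeder et al., 2021; Marconato et al., 2025). Jiang et al. (2024) derive linear concept directions in a latent variable model. Closest to us, Nielsen et al. (2025) show that identifiability is not stable in KL divergence. Nielsen et al. (2026) restore stability with a factor of order $1/\tau$, where $\tau$ is the smallest probability, and observe that this is too large to be useful. Their bound covers all languages. For the languages studied here, we replace it by a polylogarithmic factor with the exact exponent, allow the model to be much wider than the truth, and need no lower bound on its probabilities.

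**Relevant theory:** Integer powers of the dimension are known thresholds for approximating polynomials with a limited number of features (Ghorbani et al., 2021; Hsu et al., 2021), and Lemma B.1 is a standard argument of that type. Our test functions adapt the moment matching and near-orthogonality used in statistical query lower bounds (Diakonikolas et al., 2017). We also use barycentric spanners (Awerbuch and Kleinberg, 2008), and the fact that equal class means defeat linear probes under convex losses (Belrose et al., 2023).

## 2 Language modeling and log-linear languages

Contexts $s$ are drawn from a distribution $p_L$ with finite support $\mathcal S$. The vocabulary $\mathcal W$ has $V$ words, and $p^*_s$ is the true distribution of the next word. We write $|\cdot|$ for the Euclidean norm.

### 2.1 Softmax language models

A model of *width* $d$ consists of an arbitrary map $f:\mathcal S\to\mathbb R^d$ and arbitrary embeddings $\phi_w\in\mathbb R^d$. It predicts $q_s(w)\propto e^{f(s)\cdot\phi_w}$. An output bias costs one more dimension. Its excess cross-entropy on a context, and on average, are
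$$\epsilon_s=D_{\rm KL}(p^*_s\,\|\,q_s),\qquad \epsilon=\mathbb E_s\,\epsilon_s .$$

### 2.2 Log-linear languages

Following Arora et al. (2016), each context has a latent vector $\theta(s)\in\mathbb R^k$, each word has an attribute vector $y_w\in\mathbb R^k$, and
$$p^*_s(w)\propto u_w\,e^{\theta(s)\cdot y_w}.$$
Here $u$ is a positive probability vector of base frequencies. We let $k$ grow and set $\sigma^2=\beta\log k$ for a fixed $\beta>0$.

**Assumption 2.1.** *For fixed constants $\kappa,\nu$ and a fixed sub-Gaussian law $\mathcal D$ with mean 0 and variance 1:*

1. *$0<|\theta(s)|\le\sigma$, and the direction $v(s)=\theta(s)/|\theta(s)|$ satisfies $\Pr_s(|a\cdot v(s)|>t)\le2e^{-kt^2/\kappa^2}$ for all unit vectors $a$ and all $t>0$.*
2. *The entries of the vectors $y_w$ are drawn independently from $\mathcal D$, after $p_L$, $\theta$ and $u$ are fixed.*
3. *$\sum_wu_w^2\le k^{-\nu}$, and $V$ is at most a fixed power of $k$.*

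The first condition says that no latent direction dominates. It does not require independent coordinates. For most contexts $D_{\rm KL}(p^*_s\|u)\approx|\theta(s)|^2/2$, so we call $I=\sigma^2/2$ the information per word.

Our lower bounds use one example.

**Definition 2.1 (Attribute language).** *Contexts are uniform $x\in\{\pm1\}^k$, and $\theta(x)=\rho x$ with $\rho=\sigma/\sqrt k$. The vectors $y_w$ are standard Gaussian, $u$ is uniform, and $V=\lceil k^\nu\rceil$.*

## 3 Using features for classification tasks

### 3.1 Linear decoding

**Definition 3.1.** *The linear decoding error of $f$ is*
$$\operatorname{err}(f)=\inf_{A,b}\ \mathbb E_s\min\Big\{1,\frac{|Af(s)+b-\theta(s)|}{\sigma}\Big\}.$$

This quantity controls downstream classification. Suppose $|\theta(s)|=\sigma$, and consider the task with label $\operatorname{sign}(a\cdot\theta(s))$ for a uniformly random direction $a$. The classifier $\operatorname{sign}(a\cdot(Af(s)+b))$ errs on $s$ with probability equal to the angle between the two vectors divided by $\pi$. The best linear classifiers therefore have average error at most $\operatorname{err}(f)$.

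In the attribute language we also consider the $k$ tasks with labels $x_1,\dots,x_k$. Let $\operatorname{att}(f)$ be the error rate of the best affine classifier on $f$, averaged over these tasks, with ties counted as errors. The tasks are natural in the sense of Saunshi et al., since the mean of $y_{w,i}$ under $p^*_x$ is close to $\rho x_i$. Each one is faint, however: ignoring it costs only about $I/k$ nats. At any larger excess loss, a guarantee can only concern most tasks.

### 3.2 Small loss alone is not enough

**Proposition 3.1.** *In the attribute language with $\nu\ge2\beta$, with probability $1-o(1)$, some model of width $V$ has $\epsilon\le e^{-\sigma^2/5}$ and the following property. For $\lfloor k/2\rfloor$ of the attributes, every affine classifier on $f$ has hinge loss at least 1 and error rate at least $1/4$.*

The words likely to follow $s$ have $v(s)\cdot y_w\approx\sigma$, and they form roughly an $e^{-I}$ fraction of the vocabulary. The model is correct on these words and reverses the effect of the hidden attributes on many of the others. Doing this for every context takes many dimensions, and the next section says how many.

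## 4 Guarantees for softmax language models

### 4.1 Every narrow model with small loss has linear features

Let $R_s=\max\{2,\max_w|\log q_s(w)-\log p_s^*(w)|\}$. We do not assume that $R_s$ is bounded.

**Theorem 4.1.** *Fix an integer $m\ge1$ and $\zeta\in(0,1]$, and put $c=\zeta/40$. Suppose Assumption 2.1 holds with $\nu\ge\nu_0(m,\zeta,\beta)$. With probability $1-O(1/k)$ over the word attributes, the following holds simultaneously for all models of width $d\le k^{m+1-\zeta}$. There are $A,b$ such that, outside a set of contexts of mass $k^{-c}$,*
$$\min\Big\{1,\frac{|Af(s)+b-\theta(s)|}{\sigma}\Big\}\le C\sigma^{m-2}\Big(\sqrt{\epsilon_s}+\epsilon_s\sqrt{\log\min\{R_s,k\}}\Big)+k^{-c}.\tag{1}$$
*In particular,*
$$\operatorname{err}(f)\le C\sigma^{m-2}\big(\sqrt\epsilon+\sigma\epsilon\big)+2k^{-c}.\tag{2}$$
*The constants depend only on the fixed parameters.*

We note three consequences.

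- **Below quadratic width, constant excess loss suffices.** For $m=1$ the error is $O(\epsilon)+o(1)$. If also $R_s\le\operatorname{polylog}k$, it tends to zero for every constant $\epsilon$.
- **At any fixed polynomial width, $\epsilon=1/\operatorname{poly}(I)$ suffices.** By Proposition 3.1, this fails without the bottleneck.
- **Different models agree.** Any two such models with small loss contain approximate linear copies of the same $\theta$, whatever their architectures.

The proof starts from the probe that regresses the logits on $y_w$ over the vocabulary. Its error is essentially the slope of $N_s=\log q_s-\log p_s^*$ among words with $v\cdot y_w\approx0$. Cross-entropy instead controls the slope among words with $v\cdot y_w\approx\sigma$. We extrapolate from the second location to the first with a polynomial of degree $m-1$:

$$\text{probe error}=\underbrace{\text{extrapolated slope}}_{\text{about }\sigma^{m-1}\sqrt{\epsilon_s}}\;+\;\underbrace{\text{terms of degree}>m\text{ in }y}_{\text{small because of low rank}} .$$

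The test functions for the second part are nearly orthogonal across contexts. After $o(k)$ latent directions are discarded, they spread over almost $k^{m+1}$ dimensions, so a narrower model cannot correlate with them. A preliminary use of the same idea bounds the logits in terms of the loss, which is why no norm constraint is needed.

### 4.2 Every step of the staircase is attained

**Theorem 4.2.** *Fix $m\ge1$, consider the attribute language with $\nu\ge\nu_0(m,\beta)$, and let $\epsilon\ge k^{-1/2}$. With probability $1-O(1/k)$, some model of width at most $k^m$ has excess loss at most $\epsilon$ and*
$$\operatorname{err}(f)\ge c'\min\{1,\sigma^{m-2}\sqrt\epsilon\},\qquad \operatorname{att}(f)\ge c'\min\{1,\sigma^{2m-4}\epsilon\},$$
*where $c'>0$ depends only on $m,\beta,\nu$.*

This model stores some attributes only through their products with other attributes. Together the two theorems give the law stated in the abstract.

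**Corollary 4.1 (Staircase law).** *Fix $\alpha\ge1$ and put $m=\lfloor\alpha\rfloor$. Consider the attribute language with $\nu$ sufficiently large, and let $\epsilon\ge I^{-O(1)}$. Take suprema over models of width at most $k^\alpha$ and excess loss at most $\epsilon$. With probability $1-O(1/k)$,*
$$\sup\operatorname{err}(f)=\Theta\Big(\min\big\{1,\sqrt{\epsilon I^{m-2}}\big\}\Big)\quad\text{if } m\ge3\text{ or }\epsilon\le1/I,$$
$$\sup\operatorname{att}(f)=\Theta\big(\min\{1,\epsilon I^{m-2}\}\big)\quad\text{if } m\ge3 .$$

For example, widening a model from $k^3$ to $k^{3.99}$ changes the worst case only by a constant factor. Widening it to $k^4$ reduces the tolerable excess loss by a factor of $I$.

## 5 Extensions

### 5.1 Languages that are log-linear only in part

The structure is needed only on the downstream domain, on part of the vocabulary, and approximately.

**Corollary 5.1.** *Let $p^*$ be any language. Suppose that $p_L\ge\gamma\,p_{\mathcal T}$ for a distribution $p_{\mathcal T}$, and that a set of words $\mathcal W'$ has $p^*_s(\mathcal W')\ge\gamma'$ on the support of $p_{\mathcal T}$. Suppose also that on this support, $p_s^*$ conditioned on $\mathcal W'$ is within a factor $e^{\pm\xi}$, $\xi\le1$, of a language satisfying the hypotheses of Theorem 4.1 under $p_{\mathcal T}$. Then (2) holds under $p_{\mathcal T}$ with $\epsilon$ replaced by $C(\epsilon/(\gamma\gamma')+\xi^2)$.*

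The true log probabilities may thus have full rank, and the words outside $\mathcal W'$ may behave arbitrarily.

### 5.2 Cross-entropy controls logit distance

**Proposition 5.1.** *In the setting of Theorem 4.1 there is a constant $n=n(m,\beta)$ such that, outside a set of mass $O(1/k)$, every context with $R_s\le k$ satisfies*
$$\sum_wu_w\big(\log q_s(w)-\log p^*_s(w)\big)^2\le C\sigma^{n}R_s\,\epsilon_s+1/k .$$

For uniform $u$, the bound of Nielsen et al. (2026) on the squared logit error per word contains the factor $1/(V\tau)$. This is a positive power of $k$ in the attribute language. For logits of polylogarithmic size, the bottleneck reduces the factor to a polylogarithm on almost all contexts.

## 6 Conclusions and future work

In high-dimensional log-linear languages, small cross-entropy and a softmax bottleneck together force linear features, with a sharp dependence on width.

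Several limitations remain. The exponent $\nu_0$ in our proof is large, so the results describe an asymptotic mechanism and do not give numerical guarantees at current vocabulary sizes. For $m\le2$ and $\epsilon\gg1/I$, our bounds need not match. The word attributes are independent, and latent factors strong enough to dominate must be handled by restricting to a domain as in Corollary 5.1. Finally, Theorem 4.2 describes what the loss permits. Whether gradient descent finds such models is open.

## A Overview

Section B proves Theorem 4.1. Section C proves Theorem 4.2 and Proposition 3.1. Section D proves the remaining statements.

Throughout, $k$ is large, constants may depend on the fixed parameters, and $\tilde O$ hides powers of $\log k$. *Negligible* means smaller than every fixed power of $1/k$. Exponents in $k^{O(1)}$ depend only on $m,\zeta,\beta$, and $\nu_0$ is chosen last.

We write $\langle F,F'\rangle=\sum_wu_wF(w)F'(w)$, where functions of $y$ are evaluated at $y_w$. The symbol $\mathbb E_y$ denotes expectation over a fresh $y\sim\mathcal D^k$, and $\|\cdot\|_p$ denotes the corresponding norm. For a fixed function $F$, the average $\langle F,1\rangle$ has mean $\mathbb E_yF$ and variance at most $k^{-\nu}\|F\|_2^2$.

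Let $\chi(z)=e^z-1-z$. If $N_s=\log q_s-\log p_s^*$, then $\mathbb E_{p^*_s}\chi(N_s)=\epsilon_s$. The inequalities $e^t\ge1+t+t^2/2$ and $e^{-t}\ge(2-t)/(2+t)$ for $t\ge0$ give
$$z^2\le(2+|z|)\chi(z),\qquad\text{and hence}\qquad|z|\le\sqrt{2\chi(z)}+\chi(z).\tag{3}$$

We use three published facts.

- **(F1)** For fixed $n$ and $M\ge2$, every polynomial $P$ of degree at most $n$ in $y\sim\mathcal D^k$ satisfies $\|P\|_M\le C\|P\|_2$, with $C$ independent of $k$. This is Mossel et al. (2010, Section 3), applied to the orthonormal polynomials of each coordinate.
- **(F2)** For independent uniform signs $\varepsilon_w$, 1-Lipschitz maps $h_w$ vanishing at 0, and a bounded set of vectors $z$, we have $\mathbb E\sup_z\sum_w\varepsilon_wh_w(z_w)\le\mathbb E\sup_z\sum_w\varepsilon_wz_w$ (Ledoux and Talagrand, 1991, Theorem 4.12 and its proof).
- **(F3)** A nonzero polynomial of degree at most $j$ and mean zero on the uniform cube is negative with probability at least $e^{-2j}/4$ (O'Donnell, 2014, Theorem 9.24).

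## B Proof of Theorem 4.1

Fix the constants
$$c_0=\lceil\beta\rceil+3m+11,\qquad n=2m+4c_0+13,\qquad\omega=\zeta/20,$$
and an even integer $M>c_0/\omega$. Put $\eta=\log k/\sqrt k$. Call $s$ *flat* if every coordinate of $v(s)$ is at most $\eta$ in absolute value. By Assumption 2.1, the other contexts have negligible mass. All test functions below are defined to be zero on them.

### B.1 Low rank and near-orthogonality

**Lemma B.1.** *Let $F_s,H_s$ be vectors in a Euclidean space. Suppose the $F_s$ have norm at most $B$ and lie in a common subspace of dimension $D$. Then, for independent $s,s'$,*
$$\mathbb E_s|\langle F_s,H_s\rangle|\le B\big(D\,\mathbb E_{s,s'}\langle H_s,H_{s'}\rangle^2\big)^{1/4}.$$

*Proof.* Let $\Pi$ project onto the subspace, and let $\Sigma=\mathbb E_sH_sH_s^\top$. The square of the left side is at most $B^2\operatorname{tr}(\Pi\Sigma)\le B^2\sqrt D\,\|\Sigma\|_F$. Finally, $\|\Sigma\|_F^2=\mathbb E\langle H_s,H_{s'}\rangle^2$. ∎

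The cumulant generating function $K$ of $\mathcal D$ is analytic near 0, with $K(z)=z^2/2+\mu_3z^3/6+O(z^4)$. For $h\in\mathbb C^k$ with small entries, define
$$L_h(y)=\exp\Big(h\cdot y-\sum_iK(h_i)\Big),\qquad\nabla L_h(y)=(y-K'(h))L_h(y),$$
where $K'$ acts entrywise. For flat $s$ write $L_s=L_{\theta(s)}$, so that $p_s^*(w)=u_wL_s(y_w)/\langle L_s,1\rangle$. With $v=v(s)$, expand
$$L_{tv}=\sum_{j\ge0}t^jQ_{s,j},\qquad\nabla L_{tv}=\sum_{j\ge0}t^jP_{s,j}.$$
Here $Q_{s,0}=1$, $P_{s,0}=y$, and $P_{s,j}$ is a vector of real polynomials of degree at most $j+1$. Both functions of $t$ are holomorphic with values in $L^2$ on a disc of radius $\Omega(1/\eta)$. The series therefore converge in $L^2$ for $|t|\le r_0:=k^{1/4}/\log k$.

**Lemma B.2.** *Let $a:\mathcal S\to\mathbb R^k$ satisfy $|a(s)|\le1$, and write $a=a(s)$, $a'=a(s')$. Outside an event in $(s,s')$ whose probability is negligible uniformly in $a(\cdot)$, we have for all $j,j'$*
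$$|\mathbb E_yQ_{s,j}Q_{s',j'}|\le Cr_0^{-j-j'},\qquad|\mathbb E_y(a\cdot P_{s,j})(a'\cdot P_{s',j'})|\le CXr_0^{-j-j'}.$$
*Here $X=X(s,s')\le6$ and $\mathbb EX^2\le C(1/k+\|\mathbb E_saa^\top\|_{\rm op})$.*

*Proof.* Let $\circ$ denote the entrywise product, and let $v'=v(s')$. We work on the event that both contexts are flat, that $|b\cdot v'|\le\eta|b|$ for each $b\in\{v,\,v\circ v,\,a,\,a\circ v\}$, and that the same holds with $s$ and $s'$ exchanged. Its complement is negligible by Assumption 2.1.

Put $h=tv$ and $h'=t'v'$ with $|t|,|t'|\le r_0$. Their entries are at most $r_0\eta=k^{-1/4}$, and $r_0^2\eta\le1$. Independence of the coordinates gives $\mathbb E_yL_hL_{h'}=e^G$, where
$$\begin{aligned}G&=\sum_i\big[K(h_i+h_i')-K(h_i)-K(h_i')\big]\\&=tt'\,v\cdot v'+\tfrac{\mu_3}2\big(t^2t'(v\circ v)\cdot v'+tt'^2\,v\cdot(v'\circ v')\big)+O(1)=O(1).\end{aligned}$$
Cauchy's coefficient estimates on the bidisc give the first claim.

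Let $\partial$ differentiate in $h$ along $a$, and let $\partial'$ differentiate in $h'$ along $a'$. Then
$$\mathbb E_y(a\cdot\nabla L_h)(a'\cdot\nabla L_{h'})=e^G(\partial\partial'G+\partial G\,\partial'G).$$
Taylor expansion, with $\sum_i|a_i|\le\sqrt k$ and $\sum_i|a_ia_i'|\le1$, gives
$$\begin{aligned}\partial G&=t'a\cdot v'+\mu_3tt'(a\circ v)\cdot v'+\tfrac{\mu_3}2t'^2a\cdot(v'\circ v')+O(k^{-1/4}),\\ \partial\partial'G&=a\cdot a'+\mu_3t\,(a\circ v)\cdot a'+\mu_3t'\,a\cdot(a'\circ v')+O(k^{-1/2}).\end{aligned}$$
The first two terms of $\partial G$ are $O(k^{-1/4})$ on our event, and $\partial'G$ is symmetric. For flat $s,s'$ define
$$X=k^{-1/2}+|a\cdot a'|+\frac{|(a\circ v)\cdot a'|+|(v\circ v)\cdot a'|+|a\cdot(a'\circ v')|+|a\cdot(v'\circ v')|}{\eta},$$
and otherwise set $X=0$. Each of the last five terms pairs $a$ or $a'$ with a vector of norm at most 1 that depends only on the other context. This gives the stated bounds on $X$. It also gives $|\partial\partial'G|+|\partial G\,\partial'G|\le CX$, and Cauchy's estimates finish the proof. ∎

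### B.2 Extrapolation from likely words

Fix a flat $s$ and $p\in\{m,n\}$. Take the complex nodes $t_l=|\theta(s)|+\mathrm il$ for $0\le l<p$, and the Lagrange weights for evaluation at zero,
$$\lambda_l=\prod_{l'\ne l}\frac{-t_{l'}}{t_l-t_{l'}}=O(\sigma^{p-1}).$$
The numbers $c_{p,j}=\operatorname{Re}\sum_l\lambda_lt_l^j$ satisfy $c_{p,0}=1$, $c_{p,j}=0$ for $1\le j<p$, and $|c_{p,j}|\le C(2\sigma)^{p+j}$. Using $p=n$ in the first line and $p=m$ in the second, define
$$\begin{aligned}\psi_s&=\operatorname{Re}\sum_l\lambda_lL_{t_lv}=1+H_s^0,\\ \Psi_s&=\operatorname{Re}\sum_l\lambda_l\nabla L_{t_lv}=y+W_s+(H_s^1,\dots,H_s^k),\end{aligned}\tag{4}$$
where
$$H^0_s=\sum_{j\ge n}c_{n,j}Q_{s,j},\qquad W_s=\sum_{j=m}^{n-1}c_{m,j}P_{s,j},\qquad(H^i_s)_{i\ge1}=\sum_{j\ge n}c_{m,j}P_{s,j}.$$

Flatness gives $\sum_iK(tv_i)=t^2/2+o(1)$ for $t=O(\sigma)$. Hence $|L_{t_lv}|=e^{l^2/2+o(1)}L_s$. Also $|K'(t_lv)-K'(\theta(s))|=O(1)$. Writing $g_a=a\cdot(y-K'(\theta(s)))$ for $|a|\le1$, we obtain
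$$|\psi_s|\le C\sigma^{n-1}L_s,\qquad|a\cdot\Psi_s|\le C\sigma^{m-1}L_s\,(1+|g_a|).\tag{5}$$

The same expansion shows that every fixed moment of $L_{tv}$ and $\nabla L_{tv}$ is $k^{O(1)}$ for $|t|\le2\sigma$. By Cauchy's formula and (4), the functions $W_s$ and $H_s^i$ have $L^4$ norms $k^{O(1)}$. The negligible event in Lemma B.2 therefore contributes negligibly to second moments. Summing the geometric series from that lemma gives
$$\mathbb E_{s,s'}\big(\mathbb E_yH^i_sH^i_{s'}\big)^2=\tilde O(k^{-n})\qquad(0\le i\le k),\tag{6}$$
$$\mathbb E_{s,s'}\big(\mathbb E_y(a\cdot W_s)(a'\cdot W_{s'})\big)^2\le\tilde O(k^{-m})\big(1/k+\|\mathbb E_saa^\top\|_{\rm op}\big).\tag{7}$$

### B.3 Properties of the vocabulary

Let $\bar y=(1,y)$. The following event does not depend on the model.

**Lemma B.3.** *For $\nu$ large enough, the following hold with probability $1-O(1/k)$.*

*(a) $\|\langle\bar y\bar y^\top,1\rangle-\mathrm{Id}\|_{\rm op}\le1/k$, and $\langle P^M,1\rangle^{1/M}\le C\|P\|_2$ for all polynomials $P$ of degree at most $n$.*

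*(b) All contexts outside a set of mass $2/k$ are* typical. *This means that they are flat, that $\langle L_s,1\rangle\le2$ and $\langle1/L_s,1\rangle\le k^{\beta+3}$, and that for all integers $0\le T\le k$,*
$$\sup_{|a|\le1}\langle L_s,(|g_a|-T)_+\rangle\le Ce^{-T^2/C}+k^{-c_0-1}.\tag{8}$$

*(c) If functions $F_s:\mathcal W\to[-k^{c_0},k^{c_0}]$ lie in a common subspace of dimension at most $k^{2m+2}$, then $\mathbb E_s|\langle F_s,H^i_s\rangle|\le k^{-2}$ for $0\le i\le k$.*

*Proof.* (a) Let $B(y)$ list an orthonormal basis of the polynomials of degree at most $n$. The tensor $\langle B^{\otimes M},1\rangle$ has expected squared Frobenius distance $k^{O(1)-\nu}$ from its mean. When this distance is at most 1, we have $\langle P^M,1\rangle\le\|P\|_M^M+\|P\|_2^M$, and (F1) applies. The same variance bound handles $\bar y\bar y^\top$.

(b) Fix a flat $s$. The two bounds on $L_s$ follow from Chebyshev's and Markov's inequalities, since $\mathbb E_yL_s=1$ and $\mathbb E_y[1/L_s]\le2k^\beta$.

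Under the law with density $L_s$, the coordinates of $y$ are independent and have means $K'(\theta_i)$. By Cauchy–Schwarz they are uniformly sub-Gaussian. Thus $\mathbb E_yL_s(|g_a|-T)_+\le Ce^{-T^2/C}$. By symmetrization and (F2), the supremum over $a$ of the empirical average minus its mean has expectation at most
$$2\,\mathbb E\Big|\sum_w\varepsilon_wu_wL_s(y_w)\big(y_w-K'(\theta(s))\big)\Big|\le k^{O(1)-\nu/2}.$$
This supremum is nonnegative, as $a=0$ shows. Markov's inequality and a union bound over $T$ show that $s$ is typical with probability $1-O(k^{-2})$. Another application of Markov's inequality bounds the mass of atypical contexts.

(c) By (6) and the $L^4$ bounds, the expectation over the vocabulary of $\mathbb E_{s,s'}\langle H^i_s,H^i_{s'}\rangle^2$ is $\tilde O(k^{-n})+k^{O(1)-\nu}\le k^{1-n}$. With probability $1-O(1/k)$, all $k+1$ of these quantities are at most $k^{3-n}$. Lemma B.1 then gives the bound $k^{c_0}k^{(2m+5-n)/4}=k^{-2}$. ∎

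### B.4 The main argument

Assume the event of Lemma B.3 and fix a model. Define
$$N_s=\log q_s-\log p^*_s,\qquad U_s=-\log q_s-\log p_s^*\ \ge|N_s|.$$
These functions of $w$ lie in the span of $1$, $\log u_w$, and the coordinates of $\phi_w$ and $y_w$. This span has dimension $D\le d+k+2\le3k^{m+1-\zeta}\le k^{m+1}$.

Inequality (1) is trivial when $\epsilon_s>\sigma^2$. Let $\mathcal S_0$ be the set of typical contexts with $\epsilon_s\le\sigma^2$. On this set,
$$\mathbb E_{p_s^*}U_s\le\epsilon_s+2\log V=O(\log k).\tag{9}$$

**Step 1: a polynomial bound on the logits.** For any set of words $E$ and any $s\in\mathcal S_0$, Cauchy–Schwarz gives
$$u(E)^2\le\langle L_s,\mathbf 1_E\rangle\langle1/L_s,1\rangle\le2k^{\beta+3}p_s^*(E).$$
Put $t_*=k^{\beta+2m+10}$. By (9) and Markov's inequality, $u\{U_s>t_*\}\le k^{-m-3}$.

Among $\{U_s:s\in\mathcal S_0\}$, choose a basis of their span with maximal volume. By Cramer's rule, every $U_s$ in this family is a combination of the basis with coefficients in $[-1,1]$. Let $\mathcal W_0$ be the set of words on which every basis function is at most $t_*$. Then
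$$u(\mathcal W\setminus\mathcal W_0)\le k^{-2},\qquad U_s(w)\le Dt_*\le k^{c_0}\quad(s\in\mathcal S_0,\ w\in\mathcal W_0).$$

**Step 2: a polylogarithmic bound on average.** Apply Lemma B.3(c) with $i=0$ to the functions $U_s\mathbf 1_{\mathcal W_0}$, set to zero outside $\mathcal S_0$. After removing mass at most $k^{-2}$ from $\mathcal S_0$, we are left with a set $\mathcal S_1$ on which
$$\langle U_s,\mathbf 1_{\mathcal W_0}\rangle\le1+\langle U_s,|\psi_s|\rangle=\tilde O(1),$$
by (4), (5) and (9).

Define $N'_s=N_s\mathbf 1_{\mathcal W_0}$ on $\mathcal S_1$, and $N_s'=0$ elsewhere. These functions lie in a subspace of dimension at most $D$. For every polynomial $P$ of degree at most $n$, Hölder's inequality and Lemma B.3(a) give
$$|\langle N_s',P\rangle|\le\langle|N_s'|,1\rangle^{1-1/M}\,k^{c_0/M}\,C\|P\|_2\le k^\omega\|P\|_2.\tag{10}$$

**Step 3: the probe.** Regress $\log q_s(w)-\log u_w$ on $\bar y_w$ by least squares over $\mathcal W_0$, with weights $u_w$. Let $\hat\theta(s)$ be the vector of slopes. The intercept absorbs the normalizing constant of $q_s$, so $\hat\theta$ is an affine function of $f$. The same regression applied to $p_s^*$ returns exactly $\theta(s)$.

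The Gram matrix of this regression is within $O(1/k)$ of the identity. Indeed, for affine $P$ with $\|P\|_2=1$, the removed words contribute at most $\langle P^4,1\rangle^{1/2}k^{-1}=O(1/k)$ to $\langle P^2,1\rangle$. Using (10) and then (4), we get for $s\in\mathcal S_1$
$$\begin{aligned}\hat\theta(s)-\theta(s)&=\langle N_s',y\rangle+O(k^{\omega-1})\\&=\langle N_s',\Psi_s\rangle-\langle N_s',W_s\rangle-\big(\langle N_s',H^i_s\rangle\big)_{i=1}^k+O(k^{\omega-1}).\end{aligned}\tag{11}$$
By Lemma B.3(c), the third term has expected norm at most $1/k$. It remains to bound the first two.

**Step 4: the first term is controlled by cross-entropy.** Fix $s\in\mathcal S_1$, a unit vector $a$, and an integer $1\le T\le k$. Put $\tilde g=\min\{|g_a|,T\}$. Since $\tilde g^2\le2\sum_{j=0}^{T-1}(|g_a|-j)_+$, inequality (8) gives $\langle L_s,\tilde g^2\rangle\le C$. Also $\langle L_s,\chi(N_s)\rangle\le2\epsilon_s$. By (3) and Cauchy–Schwarz,
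$$\langle L_s,|N_s'|(1+\tilde g)\rangle\le C(\sqrt{\epsilon_s}+T\epsilon_s).$$
With $R'=\min\{R_s,k^{c_0}\}$, inequality (8) also gives
$$\langle L_s,|N_s'|(|g_a|-T)_+\rangle\le CR'e^{-T^2/C}+1/k.$$

Choose the least integer $T\ge1$ with $R'e^{-T^2/C}\le\sqrt{\epsilon_s}+1/k$. Then $T=O(\sqrt{\log k})$. Since $z\sqrt{\log(1/z)}\le\sqrt z$ on $(0,1]$, we also have $T\epsilon_s\le C(\epsilon_s\sqrt{\log R'}+\sqrt{\epsilon_s})$. Combining these bounds with (5) and maximizing over $a$,
$$|\langle N_s',\Psi_s\rangle|\le C\sigma^{m-1}\Big(\sqrt{\epsilon_s}+\epsilon_s\sqrt{\log\min\{R_s,k\}}+1/k\Big).\tag{12}$$

**Step 5: the second term is controlled by width.** Write $e(s)=\langle N_s',W_s\rangle$ and $r=\lceil k^{1-\zeta/2}\rceil$. On the space of polynomials of degree at most $n$, with inner product $\mathbb E_y$, the functionals $P\mapsto\langle N_s',P\rangle$ span at most $D$ dimensions. By (10), they have norm at most $k^\omega$.

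Let $a(\cdot)$ satisfy $|a(s)|\le1$ and $\mathbb E_saa^\top\preceq\mathrm{Id}/r$. Each $a(s)\cdot W_s$ has degree at most $n$, so Lemma B.1 and (7) give
$$\mathbb E_s\,a(s)\cdot e(s)\le k^\omega\big(D\,\tilde O(k^{-m})/r\big)^{1/4}=\tilde O(k^{\omega-\zeta/8})\le k^{-\zeta/15}.$$

Identify $a(\cdot)$ with the matrix whose rows are $\sqrt{p_L(s)}\,a(s)$. The two constraints define the unit ball of the norm $\max\{\max_s|a(s)|,\sqrt r\|a\|_{\rm op}\}$. The dual of a maximum of two norms is the infimal convolution of their duals. Hence $e=e_1+e_2$ with
$$\mathbb E_s|e_1(s)|+r^{-1/2}\|e_2\|_*\le k^{-\zeta/15},$$
where $\|\cdot\|_*$ is the nuclear norm.

Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $e_2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ that removes its top $r$ right singular vectors. Then
$$\mathbb E_s|\Pi e_2(s)|^2=\sum_{i>r}\varsigma_i^2\le\varsigma_{r+1}\|e_2\|_*\le\|e_2\|_*^2/r.$$
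Therefore $\mathbb E_s|\Pi e(s)|\le k^{-\zeta/15}$.

**Step 6: conclusion.** Take $Af+b=\Pi\hat\theta$. By Assumption 2.1, the removed directions cost $\mathbb E_s|(\mathrm{Id}-\Pi)\theta(s)|\le C\sigma\sqrt{r/k}=\tilde O(k^{-\zeta/4})$. Together with (11) and Step 5, this shows that on $\mathcal S_1$
$$|\Pi\hat\theta(s)-\theta(s)|\le|\langle N_s',\Psi_s\rangle|+\Delta(s),\qquad\Delta\ge0,\quad\mathbb E_s\Delta(s)\le k^{-\zeta/16}.$$
By Markov's inequality, $\Delta(s)\le k^{-\zeta/32}$ outside a set of mass $k^{-\zeta/32}$. Contexts with $\epsilon_s\le\sigma^2$ that are not in $\mathcal S_1$ have mass $O(1/k)$. Now (12) gives (1). Averaging (1), with $\mathbb E_s\sqrt{\epsilon_s}\le\sqrt\epsilon$ and $\log k=\sigma^2/\beta$, gives (2). ∎

## C Proofs of the lower bounds

In the attribute language, $L_x(y)=e^{\rho x\cdot y-\sigma^2/2}$. Write $\tilde{\mathbb E}F=\mathbb E_y[L_xF]$. Under $\tilde{\mathbb E}$, the variables $x_iy_i-\rho$ are independent standard Gaussians. A model with logits $\rho x\cdot y_w+N(x,y_w)$ has
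$$\epsilon_x=\log\frac{\langle L_x,e^N\rangle}{\langle L_x,1\rangle}-\frac{\langle L_x,N\rangle}{\langle L_x,1\rangle}.\tag{13}$$

### C.1 Proof of Theorem 4.2

**Construction.** Choose a set $\mathcal H$ of $\delta k$ coordinates to hide, where $\delta\le\delta_0$ and the constant $\delta_0\le1/m$ is fixed below. Choose disjoint blocks $J_1,\dots,J_{m-1}$ outside $\mathcal H$, each of size $\ell=\lfloor k/m\rfloor$. Define
$$Y=\rho\sum_{i\in\mathcal H}(x_iy_i-\rho),\qquad t_b=1-\frac1{\rho\ell}\sum_{j\in J_b}x_jy_j,\qquad N=-Y\prod_{b=1}^{m-1}t_b .$$

The logit $\rho x\cdot y+N$ is a multilinear polynomial in $x$ of degree at most $m$. Its constant term does not depend on $y$. Since $\prod_bt_b$ has constant term 1, the coefficient of $x_i$ vanishes for every $i\in\mathcal H$.

Let $f(x)$ list all nonconstant multilinear monomials of degree at most $m$, except for the $x_i$ with $i\in\mathcal H$. Let $\phi_w$ list their coefficients at $y=y_w$. The width is at most $k^m$. On an exceptional set of contexts, specified below, we replace $f(x)$ by 0.

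**The loss.** Put $\tau^2=\rho^2\ell\ge\sigma^2/(2m)$. Under $\tilde{\mathbb E}$, the variables $Y\sim\mathcal N(0,\delta\sigma^2)$ and $\xi_b=\tau t_b\sim\mathcal N(0,1)$ are independent. In particular, $\tilde{\mathbb E}N=0$.

Let $\Gamma=1+\sqrt{4m(\nu+3)/\beta}$ and $\delta_0=1/(64m\Gamma^{2m})$. Let $E$ be the event that $|t_b|\le\Gamma$ for all $b$. For fixed $x$, a Gaussian tail bound shows that all $V$ words satisfy $E$ with probability $1-O(k^{-3})$.

Set $Z=\frac12\delta\sigma^2\prod_bt_b^2$. Integrating out $Y$ gives $\tilde{\mathbb E}[e^{jN}\mathbf 1_E]=\tilde{\mathbb E}[e^{j^2Z}\mathbf 1_E]$. For $m\ge2$, on $E$ we have $Z\le\delta m\Gamma^{2m-4}\xi_1^2\le\xi_1^2/64$. Hence
$$\tilde{\mathbb E}[e^N\mathbf 1_E]\le1+\tilde{\mathbb E}\big[Ze^{\xi_1^2/64}\big]\le\exp(C\delta\sigma^{4-2m}),\qquad\tilde{\mathbb E}[e^{4N}\mathbf 1_E]\le\sqrt2 .$$
For $m=1$, these two expectations equal $e^{\delta\sigma^2/2}$ and $e^{8\delta\sigma^2}=k^{O(1)}$.

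Since $\mathbb E_yL_x^3=k^{3\beta}$, Cauchy–Schwarz shows that $L_x$, $L_xN$ and $L_xe^N\mathbf 1_E$ have second moments $k^{O(1)}$. For large $\nu$, with probability $1-O(k^{-2})$, all words satisfy $E$ and all three empirical averages are within $1/k$ of their means. In that case (13) gives $\epsilon_x\le C\delta\sigma^{4-2m}+O(1/k)$. Otherwise, call $x$ exceptional.

With probability $1-O(1/k)$, the exceptional contexts have mass at most $1/k$. The model predicts uniformly on them, at excess loss at most $\log V$. Its total excess loss is thus at most $C\delta\sigma^{4-2m}+O(\log k/k)$. Choose
$$\delta k=\Big\lfloor k\min\big\{\delta_0,\ \epsilon\sigma^{2m-4}/(2C)\big\}\Big\rfloor .$$
Because $\epsilon\ge k^{-1/2}$, the excess loss is at most $\epsilon$, and $\delta=\Omega(\min\{1,\epsilon\sigma^{2m-4}\})$.

**Failure of linear probes.** Outside the exceptional set, any affine function of $f$ agrees with a polynomial $P$ of degree at most $m$ that satisfies $\mathbb E_x[x_iP(x)]=0$ for $i\in\mathcal H$. By (F3), $x_iP(x)\le0$ with probability at least $e^{-2m-2}/4$. Every hidden attribute therefore has error rate at least $c_1=e^{-2m-2}/8$, and $\operatorname{att}(f)\ge c_1\delta$.

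For an affine decoder $\hat\theta$, let $J(x)\le\delta k$ count the $i\in\mathcal H$ with $x_i\hat\theta_i(x)\le0$. Each such coordinate has error at least $\rho$. Hence
$$\mathbb E_x\min\{1,|\hat\theta-\theta|/\sigma\}\ge\mathbb E_x\sqrt{J/k}\ge\frac{\mathbb E_xJ}{k\sqrt\delta}\ge c_1\sqrt\delta.\qquad∎$$

### C.2 Proof of Proposition 3.1

Split the coordinates into a set $\mathcal H$ of size $\lfloor k/2\rfloor$ and its complement. Let $Y=\rho\sum_{i\in\mathcal H}x_iy_i$ and $Y'=\rho\sum_{i\notin\mathcal H}x_iy_i$. Use the logits $Y'+Y\operatorname{sign}(Y')$. Take $f(x)$ to be the vector of logits and the $\phi_w$ to be the standard basis.

Negating the coordinates of $x$ outside $\mathcal H$ negates $f(x)$ and preserves every label $x_i$ with $i\in\mathcal H$. So $f$ is symmetric about 0 within each class. Jensen's inequality then shows that every affine classifier has hinge loss at least 1. A classifier with nonnegative intercept errs on at least half of the negative class, and one with negative intercept errs on at least half of the positive class. Its error rate is therefore at least $1/4$.

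Here $N=-2Y\mathbf 1\{Y'<0\}$, and (13) gives $\epsilon_x\le\langle L_x,\chi(N)\rangle/\langle L_x,1\rangle$. Under $\tilde{\mathbb E}$, the variables $Y$ and $Y'$ are independent Gaussians, each with mean equal to its variance. The probability that $Y'<0$ is at most $e^{-\sigma^2/4}$, and $\tilde{\mathbb E}\chi(-2Y)=2\tilde{\mathbb E}Y\le\sigma^2$. The event $\langle L_x,1\rangle\ge1/2$ thus contributes at most $2\sigma^2k^{-\beta/4}$ to the expected excess loss.

The complementary event has probability at most $4k^{\beta-\nu}$. On it we use $\epsilon_x\le2\max_w|N(x,y_w)|$, which has second moment $\tilde O(1)$. By Cauchy–Schwarz, its contribution is $\tilde O(k^{-\beta/2})$. Markov's inequality now gives $\epsilon\le k^{-\beta/5}$ with probability $1-o(1)$. ∎

## D Remaining proofs

*Proof of Corollary 4.1.* The lower bounds are Theorem 4.2. For the upper bounds, apply Theorem 4.1 with $\zeta=m+1-\alpha$. The additive term $k^{-c}$ is absorbed because $\epsilon\ge I^{-O(1)}$. If $\epsilon\le1/I$, then $\sigma\epsilon=O(\sqrt\epsilon)$, and (2) gives the first claim. If $m\ge3$ and $\epsilon>1/I$, the minimum equals 1 and the upper bound is trivial.

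The fraction of attributes on which a decoder $\hat\theta$ has the wrong sign is at most $\min\{1,|\hat\theta-\theta|^2/\sigma^2\}$. Square (1) and use $\min\{1,z^2\}\le z$ on its second term. This gives
$$\operatorname{att}(f)\le C(\sigma^{2m-4}+\sigma^{m-1})\epsilon+2k^{-c}.$$
The second claim follows because $2m-4\ge m-1$ for $m\ge3$. ∎

*Proof of Corollary 5.1.* Let $p'_s$ and $q'_s$ be $p^*_s$ and $q_s$ conditioned on $\mathcal W'$. Then $q'$ is a softmax model with the same features. The chain rule for KL divergence gives $\mathbb E_{s\sim p_{\mathcal T}}D_{\rm KL}(p_s'\|q_s')\le\epsilon/(\gamma\gamma')$.

Let $p^\circ$ be the approximating language, and put $N=\log(q'_s/p'_s)$ and $z=\log(p'_s/p_s^\circ)$. Since $|z|\le\xi\le1$, inequality (3) gives
$$\chi(N+z)=e^z\chi(N)+(e^z-1)N+\chi(z)\le C(\chi(N)+\xi^2).$$
Averaging under $p_s^\circ\le e\,p_s'$ gives $D_{\rm KL}(p_s^\circ\|q_s')\le C(D_{\rm KL}(p_s'\|q_s')+\xi^2)$. Now apply Theorem 4.1 to $p^\circ$. ∎

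*Proof of Proposition 5.1.* Let $F_s=N_s^2$ when $R_s\le k$, and $F_s=0$ otherwise. These functions are bounded by $k^2$ and lie in a subspace of dimension at most $D^2\le k^{2m+2}$. By Lemma B.3(b,c) and Markov's inequality, outside a set of mass $O(1/k)$ the context is typical and $\langle F_s,1\rangle\le\langle F_s,|\psi_s|\rangle+1/k$. Finally, (3) and (5) give $\langle F_s,|\psi_s|\rangle\le C\sigma^{n-1}(2+R_s)\epsilon_s$. ∎
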